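# Exponentially Ill-Conditioned Chebyshev Bases from the $l^\infty$ QR Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Applied to a real Vandermonde matrix, the $l^\infty$ version of Atcheson's generalized QR factorization returns the Chebyshev polynomials of the nodes, scaled to have maximum modulus one. The Chebyshev polynomials of an interval form a very well-conditioned basis. I ask whether this survives when the interval has gaps, and show that it need not. There is a fixed union $E$ of nine intervals on which the condition number of $T_0,\dots,T_n$ is at least a constant times $1.046^n$. With more intervals, any base below the cube root of the golden ratio can be reached. The same lower bounds hold for Vandermonde matrices on sufficiently fine samples of these sets. I also prove that a nontrivial series $\sum c_jT_j$ with geometrically decaying coefficients converges to zero in a complex neighborhood of $E$. Thus the Chebyshev polynomials of a finite union of intervals need not be a basis for the functions analytic on it.

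## 1. Introduction

A standard use of the QR factorization is to turn monomials into a basis that one can compute with. Real Vandermonde matrices are badly conditioned, but their orthogonal factors, whose columns are discrete orthogonal polynomials, are perfectly conditioned on any set of nodes. This is especially useful on sets with no classical basis, such as a union of intervals [2]. Atcheson [1] extended the factorization to arbitrary norms by replacing orthogonal projection with best approximation. He proved that the resulting factor satisfies $\|\mathbf Qc\|\ge 2^{-m}\|c\|_\infty$ for every invertible $m\times m$ input, and he observed only linear growth of the condition number on random inputs. He also proposed reading $\mathbf Q$ as an optimized basis, and illustrated this with a Vandermonde matrix on $[-1,1]$, where the $l^\infty$ norm approximately reproduces the classical Chebyshev polynomials.

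On any other real set the same procedure produces the Chebyshev polynomials of that set. Individually these are well understood. Faber [6] initiated their asymptotic theory. For finite unions of intervals, Widom [11] found the asymptotics of their norms, and Christiansen, Simon and Zinchenko [3] found those of the polynomials; see also the survey [4]. The conditioning of polynomial bases has a separate literature, including Gautschi's bounds for orthogonal polynomials [7] and Reichel's subexponential bound for Newton bases at Leja points [8]. For unstructured data, exponential factors are a recognized danger in related non-Euclidean Gram–Schmidt processes [5]. I know of no earlier work on whether the Chebyshev polynomials of a union of intervals, taken together, form a well-conditioned basis.

One might expect that they do, since they equioscillate and on one interval their condition number grows linearly. Theorem 2.2 shows that it can grow exponentially on a fixed set of nine intervals. Corollary 2.9 transfers this to Vandermonde matrices, including ones obtained by deleting nodes from an equispaced grid. Theorem 2.10 shows that expansions in these polynomials can even fail to be unique. Proposition 2.11 identifies exact minimization as the cause: on the same sets, there are nearly extremal polynomials whose condition number grows at most linearly.

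## 2. Main results

I first fix notation and recall the algorithm. I then state the lower bound and prove it through a sequence of lemmas. Infinite series and the nearly extremal basis are treated in two short subsections.

**Definition 2.1.** Suppose that $Z\subset\mathbb R$ is compact and has at least $n+1$ points, and write $\|p\|_Z=\max_Z|p|$. For $0\le j\le n$, the *Chebyshev polynomial* $T_j^Z$ is the real polynomial of degree at most $j$, with $\|T_j^Z\|_Z\le1$, whose coefficient of $x^j$ is largest. Put
$$\mathbf Qc=\sum_{j=0}^n c_jT_j^Z,\qquad \kappa_n(Z)=\|\mathbf Q\|\,\|\mathbf Q^{-1}\|,$$
where coefficients carry the $l^\infty$ norm and polynomials of degree at most $n$ carry the norm $\|\cdot\|_Z$.

Clearly $1\le\|\mathbf Q\|\le n+1$. I use the alternation theorem (see [4]) in the following form. The polynomial $T_j^Z$ is unique, and a polynomial of degree at most $j$ and norm at most $1$ equals $T_j^Z$ exactly when it takes the values $(-1)^{j-i}$ at some points $z_0<\dots<z_j$ of $Z$.

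> **Algorithm 1** (the factorization of [1] for the $l^\infty$ norm and a Vandermonde matrix). Given distinct nodes $Z=\{z_1,\dots,z_m\}$ and $n<m$, let $V_j=(z_i^j)_{i=1}^m$. For $j=0,\dots,n$, choose $w\in\operatorname{span}(Q_0,\dots,Q_{j-1})$ to minimize $\|V_j-w\|_\infty$, and set $Q_j=(V_j-w)/\|V_j-w\|_\infty$.

The residual $V_j-w$ samples the monic polynomial of least norm, so $Q_j=(T_j^Z(z_i))_i$. Hence $\kappa_n(Z)$ is the $l^\infty$ condition number of the output, with the inverse taken on its range. If $X$ has $q$ points, I write $\mathbf Q_X$ for the $q\times q$ output with the nodes in increasing order. Its rows are numbered $1,\dots,q$ and its columns $0,\dots,q-1$, and $e_r$ is the coordinate vector that selects column $r$.

**Theorem 2.2** (Exponential growth on a fixed set). *Let $\phi=(1+\sqrt5)/2$ and suppose that $1<\rho<\phi^{1/3}=1.1739\ldots$. Then there are an integer $q$, a union $E$ of $q$ disjoint nondegenerate compact intervals, and $\eta>0$ with the following property. If $n\ge0$ and the compact set $Z\subseteq E$ satisfies*
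$$\|p\|_E\le(1+\eta)\|p\|_Z\quad\text{whenever }\deg p\le n,\tag{2.1}$$
*then*
$$\kappa_n(Z)\ge\tfrac12\,\rho^{\,n-2q}.$$
*In particular this holds for $Z=E$ and all $n$. If $\rho<(3/2)^{1/9}=1.04608\ldots$, one may take $q=9$.*

The set $E$ will consist of very short intervals around a set $X$ of $q$ points. The degrees then fall into groups of $q$, and within each group the Chebyshev polynomials of $E$ imitate those of $X$. One member of each group also has a substantial component in the group below. I choose $X$ so that cancelling this component requires a larger multiple of the corresponding member of the lower group.

The first three lemmas construct $X$. By *gap* $l$ of a matrix I mean the position between rows $l$ and $l+1$. The *alternating column* is $(\dots,1,-1,1)^T$.

**Definition 2.3.** A *pattern* is a square matrix obtained from
$$\mathbf Q_{\{-1,0,1\}}=\begin{pmatrix}1&-1&1\\1&0&-1\\1&1&1\end{pmatrix}$$
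by finitely many moves of the following two kinds. A duplicated row is placed next to the original.

- The *single move* $(i)$ duplicates row $i$ and appends the alternating column.
- The *double move* $(i,g,j)$, where $i\le g<j$, duplicates rows $i$ and $j$. In the new numbering, the gaps inside the two pairs are $a=i$ and $d=j+1$, and the old gap $g$ becomes $b=g+1$. The move appends the column of signs that ends in $+1$ and changes sign at every gap except $b$. It then appends the alternating column.

**Lemma 2.4** (Patterns come from real nodes). *Every $q\times q$ pattern is a limit of matrices $\mathbf Q_X$ with $X\subset\mathbb R$ and $|X|=q$.*

*Proof.* The moves act continuously on matrices, and the set of such limits is closed. It therefore suffices to show that a move applied to $\mathbf Q_Y$, where $Y=\{y_1<\dots<y_q\}$, gives such a limit. Take $X=Y\cup\{y_i+\alpha\}$ for a single move and $X=Y\cup\{y_i+\alpha,\ y_j+\beta\}$ for a double move, with $\alpha,\beta\downarrow0$.

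For $r<q$ the polynomials $T_r^X$ stay bounded, since they are bounded by $1$ on $Y$. The competitor $T_r^Y/\|T_r^Y\|_X$ shows that every limit point has $x^r$ coefficient at least that of $T_r^Y$. By uniqueness, $T_r^X\to T_r^Y$. This accounts for the old columns. The last column of $\mathbf Q_X$ is alternating by the alternation theorem.

It remains to obtain column $q$ in a double move. Write $X=\{x_1<\dots<x_{q+2}\}$ and $\omega(x)=\prod_s(x-x_s)$. A vector $w$ samples a polynomial of degree at most $q$ on $X$ exactly when $\sum_s w_s/\omega'(x_s)=0$. For the prescribed column of signs this condition reads
$$W_1:=\sum_{s\le b}\frac1{|\omega'(x_s)|}=\sum_{s>b}\frac1{|\omega'(x_s)|}=:W_2.$$
Each sum contains one of the two close pairs. Hence $\alpha W_1$ and $\beta W_2$ tend to positive limits $h_1$ and $h_2$ as $\alpha,\beta\to0$. For small fixed $\alpha$, the ratio $W_1/W_2$ therefore crosses $1$ as $\beta$ runs from $\alpha h_2/(2h_1)$ to $2\alpha h_2/h_1$. Choose $\beta$ at a crossing. The prescribed column then samples a polynomial of degree at most $q$ and norm $1$, which alternates on $q+1$ points and ends in $+1$. This polynomial is $T_q^X$. $\square$

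The next lemma tracks the functional that extracts the coefficient of column $1$.

**Lemma 2.5** (Updating the weights). *Every pattern $\mathbf S$ is invertible, and there are unique weights $\lambda_1,\dots,\lambda_{q-1}$ such that*
$$e_1^T\mathbf S^{-1}w=\sum_{l=1}^{q-1}\lambda_l(w_l+w_{l+1})\qquad(w\in\mathbb R^q).\tag{2.2}$$
*In a single move, the new gap gets weight $0$ and the old gaps keep their weights. In a double move, one first gives the two new gaps weight $0$ and then makes the simultaneous replacements*
$$\lambda_l\leftarrow\lambda_l-(-1)^{l-b}\theta_l\lambda_b\qquad(a\le l\le d),\tag{2.3}$$
*where $\theta_a=\theta_d=\frac12$ and $\theta_l=1$ otherwise.*

*Proof.* The initial matrix is invertible. After a move, the old columns span the vectors that are constant on each duplicated pair. The alternating column is not such a vector. In a double move, the two new columns are nonconstant on both pairs, equal on one pair and opposite on the other. So they are independent modulo the old columns, and invertibility is preserved.

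The functional $e_1^T\mathbf S^{-1}$ annihilates the alternating column. The functionals $w_l+w_{l+1}$ form a basis of that column's annihilator, which gives (2.2).

Inserting zero weights preserves the values of (2.2) on the old columns. This settles the single move. For the double move, the telescoping identity
$$\sum_{l=a}^d(-1)^l\theta_l(w_l+w_{l+1})=\tfrac12(-1)^a(w_a-w_{a+1})+\tfrac12(-1)^d(w_{d+1}-w_d)$$
shows that (2.3) also preserves those values. It makes $\lambda_b=0$, so the resulting functional annihilates both new columns. $\square$

All entries of a pattern are $\pm1$, except for one run of zeros in column $1$. Call the rows containing these zeros the *middle rows*. They lie between two gaps $L<R$, and they include neither the first nor the last row. Define
$$v_s=\begin{cases}(-1)^{q-s+1}&\text{if $s$ is a middle row},\\0&\text{otherwise},\end{cases}\qquad\qquad\gamma=e_1^T\mathbf S^{-1}v.$$
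I call $\gamma$ the *gain* of the pattern. Only gaps $L$ and $R$ contribute to (2.2) when $w=v$, so
$$|\gamma|=\left|\lambda_L-(-1)^{R-L}\lambda_R\right|.\tag{2.4}$$

**Lemma 2.6** (Patterns with large gain). *There is a $9\times9$ pattern with $|\gamma|=3/2$. For every $N\ge1$ there is a pattern with $q\le3N+2$ and $|\gamma|\ge F_N/2$, where $F_N$ is the $N$th Fibonacci number and $F_1=F_2=1$.*

*Proof.* Lemma 2.5 gives the following weights.

| Move | Rows | $2\lambda$ |
|---|---|---|
| start | 3 | $(-1,\,1)$ |
| single $(2)$ | 4 | $(-1,\,0,\,1)$ |
| double $(1,1,4)$ | 6 | $(-\frac12,\,0,\,-1,\,2,\,-\frac12)$ |
| double $(2,3,4)$ | 8 | $(-\frac12,\,\frac12,\,-1,\,0,\,-\frac12,\,2,\,-\frac12)$ |
| single $(4)$ | 9 | $(-\frac12,\,\frac12,\,-1,\,0,\,0,\,-\frac12,\,2,\,-\frac12)$ |

In the last line $L=3$ and $R=7$, so (2.4) gives $|\gamma|=3/2$.

For the second claim, mark the three gaps of the four-row pattern above and follow them through later moves. The outer two remain $L$ and $R$. Suppose that the marked values of $|2\lambda|$ are $0,F_N,F_{N+1}$ in some order, as they are initially with $N=1$. Let $g$ be the gap carrying $F_{N+1}$ and $h$ the other nonzero one.

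The double move $(1,g,q)$ gives $g$ weight zero, gives the previously zero gap weight $\pm\lambda_g$, and replaces $\lambda_h$ by $\lambda_h-(-1)^{h-g}\lambda_g$. If these last two terms would have opposite signs, first make a single move on a row between $g$ and $h$. This changes the parity of $h-g$ and none of the marked weights. Thus at most three new rows produce the values $0,F_{N+1},F_{N+2}$.

Stage $N$ is therefore reached with at most $3N+1$ rows, and at that stage $|\lambda_L|+|\lambda_R|\ge F_N/2$. If necessary, one more single move on a middle row changes the parity of $R-L$, so that (2.4) equals this sum. $\square$

To pass from points to intervals I need some standard facts about the classical polynomials $C_k(y)=\cos(k\arccos y)$.

**Lemma 2.7** (Classical Chebyshev coefficients). *Suppose that $t=\sum_{j=0}^kt_jC_j$, and write $\|t\|=\|t\|_{[-1,1]}$.*

1. *We have $|t_k|\le\|t\|$, and $|t_j|\le2\|t\|$ for all $j$.*
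2. *If $(-1)^{k-i}t(y_i)\ge h>0$ at points $y_0<\dots<y_k$ of $[-1,1]$, then $t_k\ge h$.*
3. *If $\|t\|\le1+\tau$ and $t_k\ge1-\tau$, then all Chebyshev coefficients of $t-C_k$ have modulus at most $6\tau$.*

*Proof.* The case $k=0$ is trivial. For $k\ge1$ put $\zeta_i=\cos(i\pi/k)$ and $\pi_i=1/k$ for $0\le i\le k$, with $\pi_0$ and $\pi_k$ halved. Discrete cosine orthogonality gives
$$t_k=\sum_i\pi_i(-1)^it(\zeta_i),\qquad|t_j|\le2\sum_i\pi_i|t(\zeta_i)|.\tag{2.5}$$
This proves part 1. In part 2, $t$ has $k$ zeros to the left of $y_k$, so $t_k>0$. If $t_k<h$, then $t-t_kC_k$ would have $k$ sign changes and degree less than $k$, which is impossible. In part 3,
$$\sum_i\pi_i|(t-C_k)(\zeta_i)|\le\sum_i\pi_i\left(1+2\tau-(-1)^it(\zeta_i)\right)=1+2\tau-t_k\le3\tau,$$
and we apply (2.5) to $t-C_k$. $\square$

I now construct $E$ as a polynomial inverse image of an interval, a classical device in this subject [4, 10]. Fix a $q\times q$ pattern $\mathbf S$ and $0<\delta\le1/10$, and make three choices in order.

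*Choice of $X$.* By Lemma 2.4, take $X=\{x_1<\dots<x_q\}$ so that $\mathbf Q_X$ is within $\delta$ of $\mathbf S$ in every entry. Since $T_1^X$ is linear, there is $\delta'\in(0,\delta]$ such that
$$|T_1^X(x_s)|\le1-4\delta'\qquad(1<s<q).\tag{2.6}$$

*Choice of $\eta$.* By compactness and the uniqueness of $T_r^X$, there is $\eta\in(0,\delta']$ with the following property for all $r<q$. If $\deg P\le r$, $\|P\|_X\le1+3\eta$, and the $x^r$ coefficient of $P$ is at least $(1+\eta)^{-1}$ times that of $T_r^X$, then
$$\|P-T_r^X\|_X\le\delta'.\tag{2.7}$$

*Choice of $E$.* Put
$$\Delta(x)=\varepsilon^{-1}\prod_{s=1}^q(x-x_s),\qquad E=\{x\in\mathbb R:|\Delta(x)|\le1\}.$$
For small $\varepsilon>0$, this set consists of $q$ disjoint intervals $I_s\ni x_s$. The polynomial $\Delta$ maps $I_s$ monotonically onto $[-1,1]$, increasing exactly when $q-s$ is even. Let $\xi_s$ be the inverse map.

On polynomials $P$ of degree less than $q$, the matrix taking $(P(x_s))_s$ to $(P(\xi_s(y)))_s$ tends to the identity as $\varepsilon\to0$, uniformly in $y\in[-1,1]$. Fix $\varepsilon$ so small that, for all such $P$ and $y$,
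$$\max_s|P(\xi_s(y))-P(x_s)|\le\eta\min\Big(\|P\|_X,\ \max_s|P(\xi_s(y))|\Big).\tag{2.8}$$
In particular $\|P\|_E\le(1+\eta)\|P\|_X$.

Every polynomial has a unique finite expansion $p=\sum_jP_j\,C_j(\Delta)$ with $\deg P_j<q$. Define its *blocks* and its *local models* by
$$[p]_j=(P_j(x_s))_{s=1}^q\in\mathbb R^q,\qquad\widehat p_s(y)=\sum_jP_j(x_s)C_j(y).$$
For fixed $y$, the polynomial $x\mapsto\sum_jP_j(x)C_j(y)$ has degree less than $q$ and agrees with $p$ at each $\xi_s(y)$. So (2.8) gives a bound that does not depend on the degree of $p$:
$$|\widehat p_s(y)-p(\xi_s(y))|\le\eta\|p\|_E\qquad(-1\le y\le1).\tag{2.9}$$

**Lemma 2.8** (Block structure). *Suppose that $Z\subseteq E$ is compact and satisfies (2.1), that $0\le r<q$, and that $qk+r\le n$. Let $T=T_{qk+r}^Z$. Then, up to an error of at most $30\delta$ in each entry,*

- *$[T]_k$ equals $\mathbf Se_r$;*
- *$[T]_{k-1}$ equals $v$ if $r=1$ and $k\ge1$;*
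- *every other block $[T]_j$ with $j<k$ equals $0$.*

*Proof.* By (2.1) we have $\|T\|_E\le1+\eta$. Hence (2.9) gives
$$\|\widehat T_s-T\circ\xi_s\|\le2\eta,\qquad\|\widehat T_s\|\le1+3\eta.\tag{2.10}$$
Write $T=\sum_{j\le k}P_jC_j(\Delta)$, where $\deg P_k=r$. Lemma 2.7(1) gives $\|P_k\|_X\le1+3\eta$. The competitor $T_r^XC_k(\Delta)$ has norm at most $1+\eta$ on $E$. By the extremality of $T$, the leading coefficient of $P_k$ is therefore at least $(1+\eta)^{-1}$ times that of $T_r^X$. Thus (2.7) applies to $P_k$, and
$$\|[T]_k-\mathbf Se_r\|_\infty\le2\delta.\tag{2.11}$$
If $S_{sr}=\pm1$, apply Lemma 2.7(3) to $S_{sr}\widehat T_s$ with $\tau=3\delta$. This proves all the claims about entry $s$. The only case left is that $r=1$, $k\ge1$ and $s$ is a middle row.

For this case, fix $qk+2$ alternation points of $T$. Those lying in any one interval $I_s$ give, by (2.10), points where $\widehat T_s$ alternates in sign with modulus at least $1-2\eta$. Since $\deg\widehat T_s\le k$, there are at most $k+1$ of them. If there are $k+1$, Lemma 2.7(2) gives $|P_k(x_s)|\ge1-2\eta$. For $1<s<q$ this is impossible, because (2.6) and (2.7) give $|P_k(x_s)|\le1-3\delta'$. Since
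$$2(k+1)+(q-2)k=qk+2,$$
the two end intervals contain exactly $k+1$ alternation points each, and every other interval contains exactly $k$.

This count determines the signs. For $1<s<q$, the rightmost alternation point in $I_s$ has $(q-s)k+1$ alternation points to its right. Consider the alternation point in $I_s$ at which $\Delta$ is largest. If $q-s$ is even, it is the rightmost one, and there $T=-1$. If $q-s$ is odd, it is the leftmost one, and there $T=(-1)^{(q-s+1)k}=1$. For a middle row, the value is $v_s$ in both cases.

For a middle row, (2.11) also gives $|P_k(x_s)|\le2\delta$. Thus
$$t=v_s\big(\widehat T_s-P_k(x_s)C_k\big)$$
has degree at most $k-1$ and norm at most $1+5\delta$. It alternates at $k$ points with modulus at least $1-4\delta$, and it is positive at the last of them. Lemma 2.7(2) gives $t_{k-1}\ge1-4\delta$. By Lemma 2.7(3) with $\tau=5\delta$, all Chebyshev coefficients of $t-C_{k-1}$ have modulus at most $30\delta$, as required. $\square$

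The main theorem now follows by back substitution.

*Proof of Theorem 2.2.* By Lemma 2.6 there is a pattern $\mathbf S$ with
$$\beta:=\rho^q<|\gamma|,$$
because $F_N\sim\phi^N/\sqrt5$. If $\rho<(3/2)^{1/9}$, take the pattern with $q=9$. Put $u=\mathbf S^{-1}v$ and $M=1+\|u\|_\infty$, and note that $e_1^Tu=\gamma$. Construct $E$ and $\eta$ as above, for a value of $\delta$ that is fixed below in terms of $\mathbf S$ and $\rho$ alone.

Let $K=\lfloor(n+1)/q\rfloor-1$. If $K<0$, the claim follows from $\kappa_n\ge1$, so assume $K\ge0$. For $0\le j\le k\le K$, let $\mathbf A_{jk}$ be the matrix with columns $[T^Z_{qk+r}]_j$, $0\le r<q$. By Lemma 2.8, these matrices are entrywise within $30\delta$ of $\mathbf S$ when $k=j$, of $ve_1^T$ when $k=j+1$, and of $0$ otherwise. For small $\delta$, each $\mathbf A_{jj}$ is therefore invertible, and
$$\|\mathbf A_{jj}^{-1}\mathbf A_{j,j+1}-ue_1^T\|_\infty\le D\delta,\qquad\|\mathbf A_{jj}^{-1}\mathbf A_{jk}\|_\infty\le D\delta\quad(k\ge j+2).\tag{2.12}$$
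Here $D$ and the required smallness of $\delta$ depend only on $\mathbf S$. Fix $\delta$ so that in addition
$$\sigma:=D\delta\,\frac{M\beta}{\beta-1}\le\min(1,\ |\gamma|-\beta).$$

Define vectors $w_K,\dots,w_0$ and numbers $\alpha_j$ by
$$w_K=e_1,\qquad w_j=-\mathbf A_{jj}^{-1}\sum_{k=j+1}^K\mathbf A_{jk}w_k,\qquad\alpha_j=e_1^Tw_j.$$
I claim that
$$\|w_j\|_\infty\le M|\alpha_j|\quad(j\le K),\qquad|\alpha_j|\ge\beta|\alpha_{j+1}|\quad(j<K).\tag{2.13}$$
This is clear for $j=K$. If it holds for all indices above $j$, then
$$\sum_{k>j}\|w_k\|_\infty\le\frac{M\beta}{\beta-1}|\alpha_{j+1}|,$$
and (2.12) gives $\|w_j+\alpha_{j+1}u\|_\infty\le\sigma|\alpha_{j+1}|$. Consequently
$$|\alpha_j|\ge(|\gamma|-\sigma)|\alpha_{j+1}|\ge\beta|\alpha_{j+1}|,\qquad\|w_j\|_\infty\le M|\alpha_{j+1}|\le M|\alpha_j|.$$
This proves (2.13).

Now consider
$$p_K=\sum_{k=0}^K\sum_{r=0}^{q-1}(e_r^Tw_k)\,T^Z_{qk+r}.$$
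By construction $[p_K]_j=0$ for $j<K$, and $[p_K]_K=[T^Z_{qK+1}]_K$. A polynomial of degree less than $q$ is determined by its values on $X$. Hence $p_K=P\,C_K(\Delta)$, where $\deg P<q$ and $\|P\|_X\le1+3\eta$. It follows that
$$\|p_K\|_Z\le\|p_K\|_E\le(1+\eta)(1+3\eta)\le2.$$
On the other hand, the coefficient of $T_1^Z$ in $p_K$ is $\alpha_0$, and $|\alpha_0|\ge\beta^K$. Since $\|\mathbf Q\|\ge1$ and $qK\ge n-2q$, we conclude that
$$\kappa_n(Z)\ge\tfrac12\beta^K\ge\tfrac12\rho^{\,n-2q}.\qquad\square$$

**Corollary 2.9** (Vandermonde matrices). *Let $\rho$, $q$ and $E$ be as in Theorem 2.2. There are constants $h_0,N_0>0$ such that, for every $n\ge1$, the output of Algorithm 1 has condition number at least $\frac12\rho^{n-2q}$ for each of the following sets of nodes:*

1. *the grid points $E\cap h\mathbb Z$, where $0<h\le h_0/n^2$;*
2. *the affine images, in each interval of $E$, of the points $\cos(i\pi/N)$, $0\le i\le N$, where $N\ge N_0n$.*

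*Proof.* Let $\deg p\le n$, and let $\ell$ be the length of the shortest interval of $E$. In the first case, Markov's inequality $\|p'\|_{I_s}\le2n^2\|p\|_{I_s}/|I_s|$ gives, for $h\le\ell$,
$$\|p\|_E\le\|p\|_Z+\frac{2n^2h}{\ell}\|p\|_E.$$
In the second case, Bernstein's inequality $\|f'\|_\infty\le n\|f\|_\infty$ for trigonometric polynomials of degree at most $n$ gives
$$\|p\|_E\le\|p\|_Z+\frac{\pi n}{2N}\|p\|_E.$$
Both inequalities are classical [9]. Thus (2.1) holds if $h_0$ is small enough and $N_0$ is large enough. $\square$

*Remark.* The second choice needs only $O(n)$ nodes, so the growth can also be exponential in the number of rows. All statements here concern exact arithmetic.

### 2.1. Extending to infinite series

The large coefficient found above always multiplies $T_1$, whatever the degree. This allows a passage to the limit.

**Theorem 2.10** (A nontrivial expansion of zero). *Let $\rho$ and $E$ be as constructed in the proof of Theorem 2.2. There are real numbers $c_j=O(\rho^{-j})$ with $c_1=1$ such that*
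$$\sum_{j=0}^\infty c_jT_j^E(z)=0,$$
*with absolute and uniform convergence on a complex neighborhood of $E$.*

*Proof.* Take $Z=E$ and consider $p_K/\alpha_0$ for each $K$. Its norm on $E$ is at most $2\beta^{-K}$, and its coefficient of $T_1^E$ is $1$. By (2.13), its coefficient of $T_j^E$, where $j=qk+r$, has modulus at most $M\beta^{-k}\le M\rho^{q-j}$.

Choose a subsequence of $K$ along which every coefficient converges, and call the limits $c_j$. Since $\|T_j^E\|_E=1$, dominated convergence gives $\sum c_jT_j^E=0$ on $E$.

Fix $1<\rho'<\rho$. Bernstein's growth lemma states that a polynomial of degree $j$ bounded by $1$ on an interval is bounded by $(\rho')^j$ inside that interval's Bernstein ellipse with parameter $\rho'$. So the series converges absolutely and uniformly inside the ellipse around each $I_s$. Its sum is analytic there and vanishes on $I_s$, hence throughout the ellipse. $\square$

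In particular, any function that has an expansion in the $T_j^E$ near $E$ has infinitely many. Also, no finite signed measure $\mu$ on $E$ satisfies $\int T_1^E\,d\mu=1$ and $\int T_j^E\,d\mu=0$ for all $j\ne1$. The usual integral formula for Chebyshev coefficients therefore has no analogue on $E$.

### 2.2. A nearly extremal basis that is well conditioned

The competitors used in Lemma 2.8 come close to solving the minimization problems, yet they behave quite differently as a basis.

**Proposition 2.11** (Nearly extremal polynomials). *With $E$, $X$, $\Delta$ and $\eta$ as constructed above, put $B_{qk+r}=T_r^X\,C_k(\Delta)$ for $0\le r<q$. Then $\|B_j\|_E\le1+\eta$, and the leading coefficient of $B_j$ is at least $(1+\eta)^{-1}$ times that of $T_j^E$. The basis $B_0,\dots,B_n$ has condition number $O(n+1)$ on $E$.*

*Proof.* The norm bound follows from (2.8). By (2.9) and Lemma 2.7(1), the top term $P_kC_k(\Delta)$ of $T^E_{qk+r}$ satisfies $\|P_k\|_X\le1+\eta$. The extremality of $T_r^X$ then gives the comparison of leading coefficients.

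If $p=\sum_{k,r}(e_r^Tw_k)B_{qk+r}$ for some vectors $w_k$, then $[p]_k=\mathbf Q_Xw_k$. Using (2.9) and Lemma 2.7(1) again,
$$\|w_k\|_\infty\le2(1+\eta)\|\mathbf Q_X^{-1}\|_\infty\|p\|_E.$$
So the inverse map is bounded independently of $n$, while the forward map has norm at most $(1+\eta)(n+1)$. $\square$

The construction allows $\eta$ to be as small as we like, with $E$ depending on the choice.

## 3. The nine-interval example

The gain of the nine-row pattern can be checked by hand, independently of Lemma 2.5. Writing $\pm$ for $\pm1$, the four moves in Lemma 2.6 produce
$$\mathbf S=\begin{pmatrix}
+&-&+&-&+&-&+&-&+\\
+&-&+&-&-&+&-&+&-\\
+&-&+&-&-&+&+&-&+\\
+&0&-&+&-&-&-&+&-\\
+&0&-&+&-&-&-&+&+\\
+&0&-&-&+&+&-&-&-\\
+&0&-&-&+&+&+&+&+\\
+&+&+&+&-&-&-&-&-\\
+&+&+&+&+&+&+&+&+
\end{pmatrix},\qquad
v=\begin{pmatrix}0\\0\\0\\1\\-1\\1\\-1\\0\\0\end{pmatrix}.$$
The row vector
$$f=\tfrac14(-1,\ 0,\ -1,\ -2,\ 0,\ -1,\ 3,\ 3,\ -1)$$
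satisfies $f\mathbf S=e_1^T$ and $fv=-3/2$.

The corresponding set $E$ has three intervals near $-1$, four near $0$ and two near $1$. On the four middle intervals the leading local coefficient of $T_{9k+1}$ nearly vanishes. The alternation theorem still forces the polynomial to oscillate there at full amplitude, one local degree lower, and this is the vector $v$. Cancelling it takes about $3/2$ times $T_{9(k-1)+1}$, which leaves the same problem one group further down.

## 4. Conclusions

I showed that the $l^\infty$ QR factorization can return an exponentially ill-conditioned factor on a real Vandermonde matrix, even when the nodes finely sample a fixed union of nine intervals. On that set the Chebyshev polynomials admit a nontrivial, geometrically convergent expansion of zero, although a nearly extremal family is well conditioned.

The sets are special. Their intervals are very short, and the proof establishes suitable endpoints without computing them. I do not know whether the phenomenon occurs for an open set of endpoints, whether fewer than nine intervals suffice, or whether it has an analogue for the $l^1$ norm. The largest possible growth rate on real nodes lies between the value $\phi^{1/3}$ approached here and the value $2$ given by Atcheson's argument.
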